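# Packing Bounds on the Power-weighted Mean Nearest Neighbor Distance

Claude

*Autonomous unpublished manuscript*

For $M$ points in a convex body of an $n$-dimensional normed space and $0<\alpha<n$, the largest possible mean of the $\alpha$-th powers of the $k$-th nearest neighbor distances is bounded from both sides in terms of the packing density of the unit ball. In every normed plane the two bounds agree up to a factor $1+O((k/M)^{1/2})$. For $n\ge3$ their leading terms differ by a factor of at most $\min\{n/(n-\alpha),(2n\log 2n)^{\alpha/n}\}$. The planar result comes from a proof that unequal radii do not increase the maximal density of Minkowski arrangements of a centrally symmetric convex disc.

Keywords: nearest neighbor distances, packing density, Minkowski arrangements, normed planes

## 1. Introduction

Let $\|\cdot\|$ be a norm on $\mathbb R^n$, $n\ge2$, with closed unit ball $K$ and open balls $B(x,r)$. Write $\lambda$ for the Lebesgue measure and $V=\lambda(K)$. Given points $(X_i)_{i=1}^M$ in a convex body $\mathcal C$ and $1\le k<M$, let $d_{i,k}$ be the $k$-th smallest of the distances $\|X_i-X_j\|$, $j\neq i$. We ask how large

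$$\delta_{M,k,\alpha}=\frac1M\sum_{i=1}^M d_{i,k}^\alpha$$

can be. Bounds on this mean are used for nonparametric estimators under arbitrary designs and for particle systems with strong dependence.

For independent samples the typical size of $\delta_{M,k,\alpha}$ is well understood; see Evans *et al.* (2002) and Penrose & Yukich (2003). For arbitrary points in the unit cube, an $l^p$-norm and $0<\alpha<n$, Liitiäinen *et al.* (2008) proved

$$\delta_{M,k,\alpha}\le\Big(\frac{2^nk}{VM}\Big)^{\alpha/n}+o(M^{-\alpha/n}).\tag{1.1}$$

Their argument counts the volume of the balls $B(X_i,d_{i,k}/2)$ and does not use the empty space between them.

Here that space is taken into account. Let $\Delta\le1$ be the largest density of a packing of translates of $K$, and set

$$\rho=\frac{2^n\Delta}{V},\qquad t=\Big(\frac{k\rho\,\lambda(\mathcal C)}{M}\Big)^{1/n}.$$

For the unit cube, $t^\alpha$ is $\Delta^{\alpha/n}$ times the leading term of (1.1). In the following theorem the supremum is over all configurations of $M$ points in $\mathcal C$.

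**Theorem 1.1.** *Let $n\ge2$ and $0<\alpha<n$. There is a number $\kappa\ge1$ depending only on the norm and $\alpha$, and a number $c$ depending also on $\mathcal C$, such that for all $1\le k<M$,*

$$t^\alpha\Big(1+\frac kM\Big)^{-\alpha/n}\le\ \sup\delta_{M,k,\alpha}\ \le\ \kappa\,t^\alpha(1+ct)^n.\tag{1.2}$$

*Moreover,*

*(i) $\kappa=1$ for every norm when $n=2$;*

*(ii) $\kappa\le\min\{n/(n-\alpha),\,(2n\log 2n)^{\alpha/n}\}$ for every $n$;*

*(iii) $\kappa\Delta^{\alpha/n}<1$ whenever $\Delta<1$.*

Part (i) gives the optimal constant in (1.1) in the plane, for all $p$, all $k$ and all $0<\alpha<2$. By (iii), the constant of (1.1) is lowered whenever $\Delta<1$, and the lower bound shows that it cannot be lowered when $\Delta=1$. For fixed $k$ the relative error in (1.2) is $O(M^{-1/n})$, an order that cannot be improved in general. The relative error obtained by Liitiäinen *et al.* (2008) is $O(M^{-(n-\alpha)/(n(n-\alpha+1))})$. For $n\ge3$ and $\Delta<1$ we determine the optimal constant only up to the factor in (ii).

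The closest earlier work concerns *Minkowski arrangements*. These are families of balls $B(x_i,r_i)$ with

$$\|x_i-x_j\|\ge\max\{r_i,r_j\}\qquad(i\ne j).$$

Call an arrangement periodic if it consists of finitely many orbits of a lattice, and define its *weight* as the sum of $r_i^n$ per unit volume. Periodic packings approach the density $\Delta$, so the supremum of the weight over arrangements with equal radii is $\rho$. We write $\gamma\rho$ for the supremum over all periodic Minkowski arrangements. Thus $\gamma\ge1$ measures the gain from unequal radii.

Fejes Tóth (1965) proved that $\gamma=1$ in the Euclidean plane; see also Pinchasi & Wolansky (2014) and Kadlicskó & Lángi (2023). This is the geometric content of (i) for $p=2$ and $k=1$. For general norms, the only previous estimate known to us is the volume bound $\gamma\le1/\Delta$ (Fejes Tóth (1965), Kadlicskó & Lángi (2023)), which corresponds to (1.1). For Euclidean balls in higher dimensions, density bounds were given by Böröczky & Szabó (2004), and the bounded overlap of nearest neighbor balls gives a bound by the kissing number (see Miller *et al.* (1997)). Our geometric result compares directly with the packing density and holds for all norms.

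**Theorem 1.2.** *In every normed plane $\gamma=1$. For every norm on $\mathbb R^n$, $n\ge2$, we have $\gamma\le\min\{1/\Delta,\ 2n\log 2n\}$.*

We will prove (1.2) with

$$\kappa=1+\frac{\alpha}{n-\alpha}\Big(1-e^{-(1-\alpha/n)(\gamma-1)}\Big).\tag{1.3}$$

This expression increases with $\gamma$. Any better estimate of $\gamma$ for a particular norm, such as a Euclidean one in a low dimension, can therefore be substituted into it.

## 2. A Geometric Upper Bound in Any Dimension

### (*a*) *The Reduction to Minkowski Arrangements*

The dependence on $k$ is removed by greedy coloring. The same device is used for sphere-of-influence graphs by Naszódi *et al.* (2018).

**Lemma 2.1.** *The balls $B(X_i,d_{i,k})$ with $d_{i,k}>0$ can be divided into at most $k$ Minkowski arrangements.*

*Proof.* Go through the indices in order of nondecreasing $d_{i,k}$. At most $k-1$ other points are at distance less than $d_{i,k}$ from $X_i$. So one of $k$ colors has not been given to any of them, and we give it to $i$. If $j$ precedes $i$ and has the same color, then $\|X_i-X_j\|\ge d_{i,k}\ge d_{j,k}$. □

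Next we pass from periodic arrangements to finite ones. The case of equal radii is due to Bezdek (2002), following an idea of Betke *et al.* (1994). Their replacement argument also covers unequal radii.

**Lemma 2.2.** *A finite Minkowski arrangement with union $U$ satisfies $\sum_i r_i^n\le\gamma\rho\,\lambda(U)$. If its radii are equal, then $\sum_i r_i^n\le\rho\,\lambda(U)$.*

*Proof.* Put $\Theta=\gamma\rho$ in the first case and $\Theta=\rho$ in the second. Both numbers are finite, because halving the radii of a Minkowski arrangement gives a packing. Take a periodic arrangement $Z$ of weight $\sigma$, with equal radii in the second case. Scale it so that its largest radius is $\min_i r_i$; this does not change its weight.

Enclose $U$ in a cube of side $L$, and stack $m^n$ copies of this cube, each with its copy of the finite arrangement, into a cube of side $mL$. The part of the large cube outside the copies of $U$ has volume $m^n(L^n-\lambda(U))$. By averaging over translations, some translate of $Z$ has balls centered in this part whose $n$-th powers of radii sum to at least $\sigma m^n(L^n-\lambda(U))$.

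These balls and the $m^n$ copies together form a Minkowski arrangement, with equal radii in the second case. It lies in a cube of side $mL+L'$, where $L'$ does not depend on $m$. Repeating it periodically gives

$$m^n\Big(\sum_i r_i^n+\sigma\,(L^n-\lambda(U))\Big)\le\Theta\,(mL+L')^n .$$

Divide by $m^n$, let $m\to\infty$, and then let $\sigma\to\Theta$. □

The two lemmas give a bound for the exponent $\alpha=n$.

**Corollary 2.3.** *Every configuration satisfies*

$$\sum_{i=1}^M d_{i,k}^n\le k\gamma\rho\,\lambda\Big(\bigcup_{i=1}^M B(X_i,d_{i,k})\Big).$$

Lemma 2.2 has an immediate converse. If $\sum_i r_i^n\le A\rho\,\lambda(U)$ for all finite Minkowski arrangements, then $\gamma\le A$. To see this, apply the inequality to the balls of a periodic arrangement centered in a large cube.

### (*b*) *A Comparison with Equal Balls*

The idea of the next proof is that, after all balls are shrunk slightly, balls of very different sizes no longer meet.

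**Theorem 2.4.** *For $n\ge2$ we have $\gamma\le\min\{1/\Delta,\ 2n\log 2n\}$.*

*Proof.* Consider a finite Minkowski arrangement with union $U$. The balls $B(x_i,r_i/2)$ are disjoint, so $\sum_i r_i^n\le 2^nV^{-1}\lambda(U)$. This gives $\gamma\le1/\Delta$.

For the other bound, put $\varepsilon=1/(2n)$ and define for $s>0$

$$I_s=\{i:\ \varepsilon r_i\le(1+\varepsilon)s\le r_i\},\qquad U_s=\bigcup_{i\in I_s}B(x_i,s)\subset U .$$

The balls forming $U_s$ are a Minkowski arrangement with equal radii. By Lemma 2.2,

$$|I_s|\,s^n\le\rho\,\lambda(U_s).\tag{2.1}$$

Suppose that $y\in B(x_i,s)\cap B(x_j,s')$ with $i\in I_s$ and $j\in I_{s'}$. If $i=j$, then $(1+\varepsilon)s'\ge\varepsilon r_i\ge\varepsilon(1+\varepsilon)s$. If $i\neq j$, then

$$(1+\varepsilon)s\le r_i\le\|x_i-x_j\|<s+s'.$$

In both cases $s'\ge\varepsilon s$. Hence, for each $y$, the set $\{s:y\in U_s\}$ has measure at most $\log(1/\varepsilon)$ with respect to $ds/s$. Integrating (2.1) against $ds/s$ yields

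$$\frac{1-\varepsilon^n}{n(1+\varepsilon)^n}\sum_i r_i^n\le\rho\,\lambda(U)\log 2n .$$

Finally, $(1+\varepsilon)^n/(1-\varepsilon^n)\le 16\sqrt e/15<2$. □

## 3. A Sharp Upper Bound in the Plane

In this section $n=2$. For $m\ge3$, let $a_m$ be the least area of a convex polygon with at most $m$ sides containing $K$. We use two theorems of Dowker (1944):

- The sequence $(a_m)_{m\ge3}$ is convex.
- Since $K$ is centrally symmetric, $a_6$ is attained by a centrally symmetric hexagon or parallelogram.

Such a polygon tiles the plane by lattice translates, so $\Delta\ge V/a_6$ and $\rho\ge4/a_6$. The following theorem therefore gives $\gamma=1$ and completes the proof of Theorem 1.2.

**Theorem 3.1.** *In a normed plane, every finite Minkowski arrangement with union $U$ satisfies*

$$a_6\sum_i r_i^2\le4\lambda(U).$$

For equal discs, Fejes Tóth (1950) enclosed the discs of a packing in disjoint convex polygons with at most six sides on average, and then applied Dowker's theorem. For unequal discs this average is not enough, because the large discs may receive most of the sides. We therefore charge less for a side that is far from its disc. We then construct cells in which a side created by a smaller neighbor is far away.

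### (*a*) *The Area of a Cell*

Put $\beta=a_6-a_7\ge0$. By convexity,

$$a_m+\beta m\ge a_6+6\beta=a_7+7\beta\qquad(m\ge3).\tag{3.1}$$

**Lemma 3.2.** *We have $a_4\ge8\beta$.*

*Proof.* The claim is invariant under linear maps. We may thus assume that $(1,0)$ and $(0,1)$ maximize the determinant among pairs of points of $K$. Then $K\subset[-1,1]^2$, so $a_4\le4$.

Let $b_\pm$ be the maximum of $x\pm y$ on $K$. The parallelogram $|x+y|\le b_+$, $|x-y|\le b_-$ contains $K$, so $a_4\le2b_+b_-$.

On the other hand, $K$ contains the square $|x|+|y|\le1$ of area 2. In each quadrant it also contains a triangle erected on the side of this square, with apex at a point where $\pm x\pm y$ is maximal. The four triangles have total area $(b_+-1)+(b_--1)$. Therefore $V\ge b_++b_-$, and

$$a_4^2\le8b_+b_-\le2V^2 .$$

By (3.1), $3\beta\le a_4-a_7\le a_4-V\le(1-2^{-1/2})a_4<\frac38a_4$. □

A closed half-plane containing $K$ has the form $\{\ell\le h\}$, where $\ell$ is linear, $\max_K\ell=1$ and $h\ge1$. We call $h$ its *level*.

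**Lemma 3.3.** *If $H_1,\dots,H_m$, $m\ge0$, are half-planes with levels $h_j\in[1,2]$, then*

$$\lambda\Big(2K\cap\bigcap_{j}H_j\Big)+\beta\sum_j(2-h_j)^2\ge a_6+6\beta .$$

*Proof.* Half-planes of level 2 contribute nothing to the sum, and their finite intersections approximate $2K$. So it suffices to show that

$$F=\lambda\Big(\bigcap_jH_j\Big)+\beta\sum_j(2-h_j)^2\ge a_6+6\beta$$

whenever the intersection is bounded.

We claim that any one of the half-planes can either be moved to level 1 or be deleted without increasing $F$. Let it be $\{\ell\le h\}$, and let $P'$ be the intersection of the others. Choose area-preserving linear coordinates $(x,y)$ with $x=\ell$. Let $w(x)$ be the length of the vertical section of $P'$ at $x$. The section at $0$ is bounded and nonempty, so all sections are bounded. The function $w$ is concave on the interval $\ell(P')\supset[-1,1]$ and vanishes outside it.

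The lines $x=\pm1$ and two parallel supporting lines at the ends of the chord $K\cap\{x=0\}$ bound a parallelogram containing $K$. Its area is twice the length of the chord. With $q(x)=2\beta(2-x)$, Lemma 3.2 therefore gives

$$w(0)\ge a_4/2\ge4\beta=q(0).$$

Moving the half-plane to level 1 changes $F$ by $\int_1^h(q-w)\,dx$. Suppose that this is positive. Then $w(x_0)<q(x_0)$ for some $x_0\in[1,h]$. The function $w-q$ is concave on $\ell(P')$ and nonnegative at $0$, so $w(x)<q(x)$ for every $x\ge x_0$ in $\ell(P')$. Consequently $w\le\max\{q,0\}$ on $[h,\infty)$. Deleting the half-plane then changes $F$ by

$$\int_h^\infty w\,dx-\beta(2-h)^2\le\int_h^2q\,dx-\beta(2-h)^2=0 .$$

This proves the claim.

Apply the claim to each half-plane in turn. The intersection always contains $K$ and has finite area, so it stays bounded. At the end some number $m'\ge3$ of half-planes remain, all of level 1. Thus $F\ge a_{m'}+\beta m'$, and (3.1) finishes the proof. □

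### (*b*) *The Construction of the Cells*

Growing convex sets until they block each other, and counting sides by planarity, is a classical method; see Fejes Tóth (1950) and Edelsbrunner *et al.* (1990). The new ingredient here is the timing of the growth, which controls the level of every side.

**Lemma 3.4.** *Assume that $K$ has a unique supporting line at each boundary point, and let $B(x_i,r_i)$ be a finite Minkowski arrangement. There are finite families $\mathcal H_i$ of closed half-planes with the following properties.*

*(i) Each $H\in\mathcal H_i$ is a supporting half-plane of $x_i+(r_i-\tau_{i,H}/2)K$ for some $\tau_{i,H}\in[0,r_i]$.*

*(ii) The sets $P_i=(x_i+r_iK)\cap\bigcap_{H\in\mathcal H_i}H$ have disjoint interiors.*

*(iii) $\sum_i\sum_{H\in\mathcal H_i}\tau_{i,H}^2\le6\sum_ir_i^2$.*

*Proof.* Let a time parameter $\tau$ decrease from $\max_ir_i$ to $0$. The index $i$ is *active* when $\tau\le r_i$. Its disc and its cell are then

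$$D_i(\tau)=x_i+(r_i-\tau/2)K,\qquad P_i(\tau)=D_i(\tau)\cap W_i ,$$

where $W_i$ is the intersection of the half-planes given to $i$ so far. Initially $W_i$ is the whole plane. A half-plane given to $i$ at time $\tau$ will support $D_i(\tau)$, so it does not change the current cell. Hence the cells only grow, and $x_i$ is always an interior point of its cell.

Call $i$ and $j$ *separated* if $W_i$ and $W_j$ have disjoint interiors. A *collision* is a common point of the cells of two active indices that are not separated. When a collision exists, we stop the clock and perform the step described below until none remains. With the half-planes held fixed, the times at which a given pair collides form a closed interval containing $0$, or the empty set. So the next stopping time, if any, is well defined.

*The cells have disjoint interiors.* When $j$ becomes active, at time $\tau=r_j$, and $i$ is any other active index, the radii of $D_i(\tau)$ and $D_j(\tau)$ add up to $r_i\le\|x_i-x_j\|$. The two cells therefore do not overlap at that time. While the clock runs, any two cells are separated or disjoint. At a stopping time, the interior of a cell that was already active is the union of its earlier interiors, so there is no overlap then either.

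*The choice of a pair.* Let $z$ be a collision. It is interior to no cell. For each cell containing $z$, the segment $(z,x_i]$ lies in the interior of that cell. The directions of the vectors $x_i-z$ are thus distinct, and they order these cells cyclically. We claim that some consecutive pair is not separated.

Let $A_i$ be the set of directions of rays from $z$ that meet the interior of $W_i$. Since $W_i$ is convex and contains $z$, the set $A_i$ is an open arc or the whole circle. It contains the direction of $x_i-z$. Two of these indices are separated exactly when $A_i\cap A_j=\emptyset$.

If some $A_i$ contains the direction belonging to another index, then it contains the direction belonging to a cyclic neighbor of $i$, and the claim follows. Otherwise each $A_i$ lies between the directions of the neighbors of $i$. Then only consecutive arcs can meet, and some two arcs do meet because $z$ is a collision. This proves the claim.

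*The step.* Choose a consecutive pair $\{i,j\}$ that is not separated, and record it as an edge with contact point $z$. If $z$ is on the boundary of $D_i(\tau)$, give $i$ the supporting half-plane $H$ of $D_i(\tau)$ at $z$, with $\tau_{i,H}=\tau$. Do the same for $j$.

After this, a ray from $z$ through an interior point of $W_i$ has an initial open segment in the interior of $P_i(\tau)$. Indeed, either $z$ is interior to $D_i(\tau)$, or the ray enters the open side of the unique supporting line at $z$. The same holds for $j$. The two cells have disjoint interiors, so $i$ and $j$ are now separated, and they remain so.

Each pair is therefore recorded at most once, and the process reaches $\tau=0$ after finitely many steps. This gives (i) and (ii).

*The recorded graph $G$ is planar.* For each edge $\{i,j\}$ with contact point $z$, draw the segments $[x_i,z]$ and $[x_j,z]$. By (ii), distinct segments meet only in common endpoints.

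Consider two edges with the same contact point $z$ and four distinct ends. When the later edge was recorded, all four cells contained $z$, and the ends of the later edge were consecutive. So the two pairs do not alternate around $z$.

We can thus erase a small circular neighborhood of each contact point and draw its edges as noncrossing chords between the shortened segments. Contracting each shortened segment into its point $x_i$ turns this plane graph into $G$.

*The count.* An edge $\{i,j\}$ creates at most two half-planes, at a time $\tau\le\min\{r_i,r_j\}$. The subgraph induced by $\{i:r_i\ge s\}$ is simple and planar, so it has at most $3|\{i:r_i\ge s\}|$ edges. Hence

$$\sum_i\sum_{H\in\mathcal H_i}\tau_{i,H}^2\le2\sum_{\{i,j\}\in G}\min\{r_i,r_j\}^2\le6\int_0^\infty2s\,|\{i:r_i\ge s\}|\,ds=6\sum_ir_i^2 .\qquad\square$$

### (*c*) *A Derivation of the Planar Bound*

*Proof of Theorem 3.1.* Suppose first that $K$ is smooth, and take the cells of Lemma 3.4. The map $y\mapsto2(y-x_i)/r_i$ sends $x_i+r_iK$ to $2K$. It sends $H\in\mathcal H_i$ to a half-plane of level $2-\tau_{i,H}/r_i$. Lemma 3.3 gives

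$$4\lambda(P_i)+\beta\sum_{H\in\mathcal H_i}\tau_{i,H}^2\ge(a_6+6\beta)r_i^2 .$$

Sum over $i$. Property (ii) gives $\sum_i\lambda(P_i)\le\lambda(U)$, and property (iii) removes the terms containing $\beta$. What remains is $4\lambda(U)\ge a_6\sum_ir_i^2$.

For general $K$, choose a smooth symmetric convex body $K'$ with $(1-\varepsilon)K\subset K'\subset K$. The same centers and radii define a Minkowski arrangement for $K'$, whose union lies in $U$. Moreover $a_6(K')\ge(1-\varepsilon)^2a_6(K)$. Let $\varepsilon\to0$. □

## 4. The Boundary Effect

The balls in Corollary 2.3 may extend far outside $\mathcal C$. Like Liitiäinen *et al.* (2008), we treat large and small distances differently. For $\alpha<n$, a large ball can be replaced by a much smaller one, which then has room to be moved inside $\mathcal C$.

Translate $\mathcal C$ so that $bK\subset\mathcal C\subset RK$ with $b,R>0$, and set

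$$\eta=\frac{b}{b+2R},\qquad c_0=\Big(\frac{n}{\alpha\eta^\alpha}\Big)^{1/(n-\alpha)}\ge1,\qquad T=t\,e^{(\gamma-1)/n}.$$

**Theorem 4.1.** *For $0<\alpha<n$ and $\kappa$ as in (1.3), every configuration in $\mathcal C$ satisfies*

$$\delta_{M,k,\alpha}\le\kappa\,t^\alpha(1+c_0T/b)^n .$$

*Proof.* Write $d_i=d_{i,k}$ and $A=(1+c_0T/b)^n$. By convexity,

$$\lambda(\mathcal C+c_0TK)\le A\,\lambda(\mathcal C).\tag{4.1}$$

Put $r_i=d_i$ if $d_i\le T$. Otherwise define $r_i$ by

$$r_i^n=T^n+\frac n\alpha T^{n-\alpha}(d_i^\alpha-T^\alpha).$$

Bernoulli's inequality gives $r_i\le d_i$. The function $g(s)=\alpha s^{\alpha-1}-\alpha T^{\alpha-n}s^{n-1}$ is nonnegative on $(0,T]$, and in both cases

$$d_i^\alpha=\frac\alpha nT^{\alpha-n}r_i^n+\int_0^{\min\{d_i,T\}}g(s)\,ds.\tag{4.2}$$

We first bound $\sum_ir_i^n$. Call $i$ *large* if $r_i>c_0T$. For large $i$ we have $d_i>T$, and hence $r_i^n\le(n/\alpha)T^{n-\alpha}d_i^\alpha$. If $d_i<r_i/\eta$, this would imply $r_i<c_0T$. Therefore

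$$r_i\le\eta d_i\le2R\eta<b\qquad\text{for large }i.$$

Put $Y_i=(1-r_i/b)X_i$ for large $i$, and $Y_i=X_i$ otherwise. For large $i$, convexity gives $B(Y_i,r_i)\subset\mathcal C$. So all the balls $B(Y_i,r_i)$ lie in $\mathcal C+c_0TK$. Also $\|Y_i-X_i\|\le\eta d_iR/b$ for every $i$.

Let $i\ne j$ belong to the same class in Lemma 2.1, and put $d=\max\{d_i,d_j\}$. If neither index is large, then $\|Y_i-Y_j\|\ge d\ge\max\{r_i,r_j\}$. Otherwise the index with the greater radius is large, and

$$\|Y_i-Y_j\|\ge(1-2\eta R/b)\,d=\eta d\ge\max\{r_i,r_j\}.$$

Each class thus still gives a Minkowski arrangement. By Lemma 2.2 and (4.1),

$$\sum_ir_i^n\le k\gamma\rho A\,\lambda(\mathcal C)=M\gamma At^n.\tag{4.3}$$

Next let $0<s\le T$. Within each class, the balls $B(X_i,s)$ with $d_i\ge s$ form a Minkowski arrangement with equal radii. The second part of Lemma 2.2, together with (4.1) and the trivial bound $M$, gives

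$$|\{i:d_i\ge s\}|\le MA\min\{1,\ t^n/s^n\}.\tag{4.4}$$

Averaging (4.2) over $i$ and using (4.3) and (4.4), we obtain

$$\frac{\delta_{M,k,\alpha}}{A}\le\frac\alpha n\gamma T^{\alpha-n}t^n+\int_0^tg(s)\,ds+\int_t^Tg(s)\frac{t^n}{s^n}\,ds .$$

Put $u=(t/T)^{n-\alpha}=e^{-(1-\alpha/n)(\gamma-1)}$. After division by $t^\alpha$, the three terms on the right are

$$\frac{\alpha\gamma u}{n},\qquad 1-\frac{\alpha u}{n},\qquad\frac{\alpha(1-u)}{n-\alpha}-\frac{\alpha(\gamma-1)u}{n}.$$

Their sum is $\kappa$. □

This is the upper bound in (1.2), with $c=c_0e^{(\gamma-1)/n}/b$.

**Corollary 4.2.** *The number $\kappa$ in (1.3) has the properties (i)–(iii) of Theorem 1.1.*

*Proof.* Clearly $\kappa\le n/(n-\alpha)$, and $\kappa=1$ when $\gamma=1$. Put $\theta=\alpha/n$. For $\gamma>1$ we have $e^{\gamma-1}>\gamma$, so

$$\frac{d\kappa}{d\gamma}=\theta e^{-(1-\theta)(\gamma-1)}<\theta\gamma^{\theta-1}.$$

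Thus $\kappa\le\gamma^\theta$, with strict inequality when $\gamma>1$. Theorem 1.2 now gives (i) and (ii). For (iii), either $\gamma=1$ and $\kappa\Delta^\theta=\Delta^\theta<1$, or $\gamma>1$ and $\kappa\Delta^\theta<(\gamma\Delta)^\theta\le1$. □

The order of the error term is attained for the $l^\infty$-norm on the unit cube, where $\Delta=\gamma=\kappa=1$. Take $k=1$ and a grid of $M=m^n$ points with spacing $1/(m-1)$. Then $t=1/m$ and $\delta_{M,1,\alpha}=(m-1)^{-\alpha}\ge t^\alpha(1+\alpha t)$.

## 5. A Lower Bound from Packings

**Theorem 5.1.** *For $\alpha>0$ and $1\le k<M$,*

$$\sup\delta_{M,k,\alpha}\ge\Big(\frac{\rho\,\lambda(\mathcal C)}{\lceil M/k\rceil}\Big)^{\alpha/n}.$$

*Proof.* Take a periodic Minkowski arrangement with equal radii and weight $\sigma$. Scale it to the radius $s$ given by $\sigma\lambda(\mathcal C)/s^n=\lceil M/k\rceil$. By averaging, some translate has at least $\lceil M/k\rceil$ centers in $\mathcal C$. Place the $M$ points at these centers, at most $k$ at each. Then $d_{i,k}\ge s$ for all $i$. Let $\sigma\to\rho$. □

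Since $\lceil M/k\rceil\le(M/k)(1+k/M)$, the proof of Theorem 1.1 is complete.

Coincident points are only a convenience in this proof. The mean $\delta_{M,k,\alpha}$ is continuous in the configuration, so its supremum over distinct points is the same. It also equals the essential supremum for an independent sample with a positive density on $\mathcal C$. The lower bound therefore applies to almost sure inequalities as well.

## 6. Discussion

### (*a*) *Possible Improvements*

The main open point is the value of $\gamma$ for $n\ge3$. Section 3 depends on planarity and on Dowker's theorems, and we do not know whether $\gamma$ is bounded by a constant independent of the norm and the dimension.

The restriction $\alpha<n$ in Theorem 1.1 comes from the boundary. For $\alpha=n$, Corollary 2.3 and Theorem 1.2 still apply, but a few points near the corners of $\mathcal C$ can dominate the sum. That regime is a different problem. For the Euclidean norm it is treated by Pinelis (2019) in rectangles and, through traveling salesman tours, by Gordeev (2026) in cubes.

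### (*b*) *Applications*

In a normed plane, Section 3 shows that $\rho=4/a_6$. For $0<\alpha<2$, Theorem 1.1 then reads

$$\sup\delta_{M,k,\alpha}=\Big(\frac{4k\,\lambda(\mathcal C)}{a_6M}\Big)^{\alpha/2}\Big(1+O\big(\sqrt{k/M}\big)\Big),$$

uniformly in $k$. The leading term is strictly smaller than that of (1.1) for every $1<p<\infty$, since the $l^p$ disc is then not a polygon and $a_6>V$.

In high dimensions, every upper bound on the packing density becomes a bound on nearest neighbor distances. Indeed, the leading constant in (1.1) is multiplied by at most $(2n\Delta\log 2n)^{\alpha/n}$. For $p=2$, Zubrilina (2026) proves $\limsup_n\Delta^{1/n}<\sqrt{e/(2\pi)}$, so this factor is below $0.658^\alpha$ for all large $n$ and all $0<\alpha<n$. For fixed $2<p<\infty$, Sah *et al.* (2020) prove $\limsup_n\Delta^{1/n}<2^{-1/p}$, so the factor is eventually below $2^{-\alpha/p}$. Conversely, by Theorem 5.1, any valid factor is at least $\Delta^{\alpha/n}$.
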